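\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\VV}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Continuous and compact saddle representations of positively homogeneous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gorokhovik and Trafimovich proved that a continuous positively homogeneous function on $\R^n$ is both the inf-sup and the sup-inf of one two-index family of linear functions. We show that a single explicit linear-fractional family, restricted to two convex subsets of $\R^{n+1}$, serves for all such functions. We then determine when a continuous family with compact index sets can be used, so that saddle points exist. This is possible exactly for the members of the smallest vector lattice that contains the linear functions and is closed in the Lipschitz norm. For $n\ge2$ this lattice is reached after $n-1$ rounds of lattice operations and closure, and not earlier. It contains every semialgebraic Lipschitz continuous positively homogeneous function.

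\medskip
\noindent\textbf{Keywords} Positively homogeneous functions $\cdot$ Saddle representation $\cdot$ Isaacs condition $\cdot$ Vector lattice $\cdot$ Semialgebraic functions

\noindent\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J35 $\cdot$ 46E05
\end{abstract}

\section{Introduction}

Positively homogeneous (p.h.) functions appear in nonsmooth analysis as directional derivatives and in the theory of differential games as Hamiltonians. In both fields they are studied through minimax formulas built from linear functions. For a game it matters how these linear functions are indexed. The indices are the controls of the two players, and the usual assumptions are that the controls range over compact sets, that the dynamics is continuous, and that the minimum and the maximum commute. The last assumption is the Isaacs condition.

Formulas with one fixed order of the infimum and the supremum were obtained by Demyanov and Rubinov \cite{DR,Dem}, and for nonexpansive functions on topological vector spaces by Akian, Gaubert and Hochart \cite{AGH}. Gorokhovik and Trafimovich \cite{GT} proved that for a continuous p.h.\ function one family can serve for both orders. Schwanke \cite{Sch} used these saddle representations in a functional calculus for vector lattices. The family in \cite{GT} comes from a separate application of a separation theorem to each pair of indices, so it has no regularity in the indices. For Lipschitz continuous Hamiltonians, continuous families with compact index sets were constructed by Evans and Souganidis \cite{ES} and by Averboukh \cite{Av}, but again for one fixed order; the Isaacs condition is obtained in \cite{Av} in dimension one. Envelope theorems for saddle points (see Milgrom and Segal \cite{MS}) show that in higher dimensions it is a real restriction, since it forces directional differentiability.

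In this paper we strengthen the main theorem of \cite{GT} by making the family explicit, continuous and independent of the represented function. We then characterize, in every dimension, the p.h.\ functions for which continuity, compactness and the Isaacs condition can be achieved together.

\section{Preliminaries}

A function $p:\R^n\to\R$ is p.h.\ if $p(tx)=tp(x)$ whenever $t>0$. As in \cite{GT}, we write $\PP_C(\R^n)$, $\PP_L(\R^n)$ and $\PP_{DC}(\R^n)$ for the spaces of continuous, Lipschitz continuous and difference sublinear p.h.\ functions. The same notation is used for any finite-dimensional Euclidean space in place of $\R^n$. We equip $\PP_L(\R^n)$ with the norm $\Lip p$, the least Lipschitz constant with respect to the Euclidean norm. It is then a Banach space, and a vector lattice under the pointwise order.

A map $a:I\times S\to\R^n$, where $I$ and $S$ are nonempty sets, provides a \emph{saddle representation} of $p$ if
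\begin{equation}\label{saddle}
p(x)=\inf_{i\in I}\sup_{s\in S}\ip{a(i,s)}{x}
=\sup_{s\in S}\inf_{i\in I}\ip{a(i,s)}{x}\quad\forall\,x\in\R^n.
\end{equation}

\begin{proposition}[{\cite[Theorem 1]{GT}}]\label{pGT}
A function $p:\R^n\to\R$ belongs to $\PP_C(\R^n)$ if and only if it has a saddle representation such that, for all $x$,
\begin{equation}\label{finite}
\sup_{s\in S}\ip{a(i,s)}{x}<+\infty\ \ \forall\,i\in I,\qquad
\inf_{i\in I}\ip{a(i,s)}{x}>-\infty\ \ \forall\,s\in S.
\end{equation}
\end{proposition}

We call a saddle representation \emph{compact} if $I$ and $S$ are compact metric spaces and $a$ is continuous. All extrema in \eqref{saddle} are then attained, so for each $x$ there is a saddle point $(i(x),s(x))$:
\begin{equation}\label{point}
\ip{a(i(x),s)}{x}\le p(x)\le\ip{a(i,s(x))}{x}\quad\forall\,i\in I,\ s\in S.
\end{equation}
Conversely, \eqref{point} implies \eqref{saddle}. Let $\PP_K(\R^n)$ be the set of functions having a compact saddle representation, and let $\|p\|_K$ be the infimum of $\max\|a\|$ over all such representations of $p$. Clearly $\PP_K(\R^n)\subset\PP_L(\R^n)$ and $\Lip p\le\|p\|_K$.

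We use the minimax theorem for continuous games in the following form.

\begin{proposition}[\cite{Gl}]\label{pMM}
Let $I,S$ be compact metric spaces and let $a:I\times S\to\R^n$ be continuous. For Borel probability measures $\mu$ on $I$ and $\nu$ on $S$ put $\hat a(\mu,\nu)=\iint a\,d\mu\,d\nu$. Then
\[
\min_\mu\max_\nu\ip{\hat a(\mu,\nu)}{x}=\max_\nu\min_\mu\ip{\hat a(\mu,\nu)}{x}\quad\forall\,x\in\R^n.
\]
\end{proposition}

In the weak topology the two sets of measures are compact and metrizable, and $\hat a$ is continuous. Hence $\hat a$ provides a compact saddle representation of this common value. In particular, $\PP_K(\R^n)$ is also the set of values, in mixed strategies, of continuous zero-sum games on compact metric spaces whose payoff is linear in a parameter $x$.

Let $\LL_0(\R^n)$ be the space of linear functions. Define $\LL_{m+1}(\R^n)$ as the closure in $\PP_L(\R^n)$ of the vector lattice generated by $\LL_m(\R^n)$. Recall that the vector lattice generated by a vector space of functions consists of the finite min-max combinations of its members. Thus $\LL_1(\R^n)$ is the closure of the piecewise linear functions. The lattice operations are not continuous in the Lipschitz norm, so the process need not stop there.

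Our first result gives a universal form to the family in Proposition \ref{pGT}. The remaining ones describe $\PP_K(\R^n)$. The central statement is that, for $n\ge2$,
\[
\LL_0(\R^n)\subsetneq\dots\subsetneq\LL_{n-1}(\R^n)=\LL_n(\R^n)=\dots=\PP_K(\R^n)\subsetneq\PP_L(\R^n).
\]

\section{Main results}

\begin{theorem}\label{t1}
A function $p:\R^n\to\R$ is continuous and p.h.\ if and only if there are nonempty convex sets $I,S\subset\R^n\times(0,+\infty)$ on which the map
\begin{equation}\label{mediant}
a(i,s)=\frac{b+c}{\lambda+\mu},\qquad i=(b,\lambda),\quad s=(c,\mu),
\end{equation}
satisfies \eqref{saddle} and \eqref{finite}. One can take
\begin{align*}
I&=\{(b,\lambda):\ \lambda>0,\ \ \lambda p(x)\le\ip bx+\|x\|\ \ \forall\,x\},\\
S&=\{(c,\mu):\ \mu>0,\ \ \mu p(x)\ge\ip cx-\|x\|\ \ \forall\,x\}.
\end{align*}
\end{theorem}

\begin{proof}
Sufficiency is contained in Proposition \ref{pGT}. Let $p\in\PP_C(\R^n)$. The displayed sets are convex, being defined by linear inequalities. For $i\in I$ and $s\in S$ put
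\[
\varphi_i(x)=\frac{\ip bx+\|x\|}{\lambda},\qquad \psi_s(x)=\frac{\ip cx-\|x\|}{\mu}.
\]
Then $\psi_s\le p\le\varphi_i$, and therefore
\begin{equation}\label{between}
\psi_s(x)\le\frac{\lambda\varphi_i(x)+\mu\psi_s(x)}{\lambda+\mu}=\ip{a(i,s)}{x}\le\varphi_i(x).
\end{equation}

Fix a unit vector $u$ and $\ep>0$. On the unit sphere $p$ is bounded, and it is less than $p(u)+\ep$ near $u$. So for all large $N$,
\[
p(x)\le p(u)+\ep+N(1-\ip ux)\quad\text{whenever }\|x\|=1.
\]
Choose such an $N$ with $r=p(u)+\ep+N>0$. By homogeneity $i=(-Nu/r,1/r)$ belongs to $I$, and $\varphi_i(u)=p(u)+\ep$. Hence $\inf_i\varphi_i=p$. The same argument for $-p$ gives $\sup_s\psi_s=p$. Now \eqref{between} yields \eqref{saddle} and \eqref{finite}.
\end{proof}

\begin{remark}
Majorants made of a linear function and a multiple of the norm are a familiar tool of abstract convexity (see \cite{Rub}). What matters here is that the norm cancels in \eqref{between}. If $\lambda$ and $\mu$ are held fixed, \eqref{mediant} becomes the additive family which characterizes difference sublinear functions in \cite[Theorem 3]{GT}. Thus one more scalar in each index leads from $\PP_{DC}(\R^n)$ to all of $\PP_C(\R^n)$.
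\end{remark}

The index sets in Theorem \ref{t1} are not compact, and the extrema need not be attained. To treat compact representations we need four auxiliary propositions.

A map on $\R^n\times\R^n$ with values in a Euclidean space is a \emph{step map} if it is constant on the blocks $A_j\times A_l$ of some finite partition $\{A_j\}$ of $\R^n$. The sets $A_j$ are arbitrary nonempty sets. Uniform limits of step maps will be called \emph{regular}; they are bounded. Regularity is preserved by uniform limits, by interchanging the arguments, and by a substitution $(x,y)\mapsto(Fx,Fy)$ with an arbitrary map $F$. It is also preserved by forming finite tuples, by applying a function continuous on the closure of the range, and by piecing maps together on the blocks of a finite partition.

A \emph{kernel} of $p:\R^n\to\R$ is a regular map $k:\R^n\times\R^n\to\R^n$ such that
\begin{equation}\label{kernel}
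\ip{k(x,y)}{x}\le p(x),\qquad \ip{k(x,y)}{y}\ge p(y)\qquad\forall\,x,y\in\R^n.
\end{equation}
These inequalities arise by playing a strategy optimal at $x$ against one optimal at $y$, as in the proofs of envelope theorems \cite{MS}.

\begin{proposition}\label{pKer}
$(i)$ A function $p$ has a compact saddle representation with $\|a\|\le r$ if and only if it has a kernel with $\|k\|\le r$. In this case one can take $I=S=[0,1]$.

$(ii)$ Let $k$ be a kernel of $p$, let $c\in\R^n$, and suppose that $\|k-c\|\le\delta$ on $A\times B$, where $A,B\subset\R^n$ are nonempty. Then there is a function $g$ such that
\[
\|g-\ip c\cdot\|_K\le\delta,\qquad g\le p\ \text{ on }A,\qquad g\ge p\ \text{ on }B.
\]
\end{proposition}

\begin{proof}
$(i)$ Given a compact representation, choose saddle points and put $k(x,y)=a(i(x),s(y))$. Then \eqref{kernel} follows from \eqref{point}. Split $I$ and $S$ into finitely many pieces of small diameter, and classify the points $x$ by the pieces containing $i(x)$ and $s(x)$. Uniform continuity of $a$ shows that $k$ is regular.

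Given a kernel, consider the pseudometric
\[
d(x,x')=\sup_y\|k(x,y)-k(x',y)\|+\sup_y\|k(y,x)-k(y,x')\|.
\]
If $k$ is within $\delta$ of a step map, each set of the corresponding partition has $d$-diameter at most $4\delta$. Hence the completion $T$ of the associated metric space is compact. Let $\bar x$ denote the image of $x$ in $T$. Since $\|k(x,y)-k(x',y')\|\le d(x,x')+d(y,y')$, there is a continuous map $a$ on $T\times T$ with $a(\bar x,\bar y)=k(x,y)$. By density, $\|a\|\le r$ and
\begin{equation}\label{diag}
\ip{a(\bar x,s)}{x}\le p(x)\le\ip{a(i,\bar x)}{x}\quad\forall\,i,s\in T.
\end{equation}
This is \eqref{point}.

The space $T$ is a continuous image of the Cantor set. Replace points of $T$ by Dirac measures and interpolate affinely on the intervals complementary to the Cantor set. We obtain a weakly continuous path $\mu_t$, $t\in[0,1]$, of probability measures which passes through all Dirac measures. The map $(t,t')\mapsto\hat a(\mu_t,\mu_{t'})$ is continuous and bounded by $r$. Integrating \eqref{diag}, we see that it satisfies \eqref{point}.

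$(ii)$ Let $I$ and $S$ be the closures in $T$ of the images of $A$ and $B$. Then $\|a-c\|\le\delta$ on $I\times S$. Let $g$ be the common value in Proposition \ref{pMM} for this restriction of $a$. The map $\hat a-c$ represents $g-\ip c\cdot$, which gives the norm estimate. For $x\in A$ the minimizing player can use the Dirac measure at $\bar x$, so $g(x)\le p(x)$ by \eqref{diag}. For $x\in B$ the maximizing player can use it, so $g(x)\ge p(x)$.
\end{proof}

\begin{proposition}\label{pCalc}
$(i)$ $\PP_K(\R^n)$ is a Banach space with the norm $\|\cdot\|_K$, and it contains $\PP_{DC}(\R^n)$.

$(ii)$ If $q\in\PP_K(\R^m)$ and $p_1,\dots,p_m\in\PP_K(\R^n)$, then $q(p_1,\dots,p_m)\in\PP_K(\R^n)$. In particular, $\PP_K(\R^n)$ is a vector lattice.

$(iii)$ Let $n\ge2$, $\|e\|=1$ and $h=\ip e\cdot+\rho$, where $\|\rho\|_K<\theta\le1/2$. Then there is $\gamma\in\PP_K(e^\perp)$ with $\Lip\gamma\le2\theta$ such that
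\[
\operatorname{sign}h(z+te)=\operatorname{sign}(t-\gamma(z))\quad\forall\,z\in e^\perp,\ t\in\R.
\]
\end{proposition}

\begin{proof}
$(i)$ Kernels can be added and multiplied by nonnegative numbers. If $k$ is a kernel of $p$, then $-k(y,x)$ is a kernel of $-p$. So $\PP_K(\R^n)$ is a normed space. If $\sum_j\|p_j\|_K<\infty$, choose kernels with $\sum_j\sup\|k_j\|<\infty$. For each $m$ the map $\sum_{j\ge m}k_j$ is a kernel of $\sum_{j\ge m}p_j$, which proves completeness. A sublinear function has a compact representation in which $I$ is a point and $S$ is its subdifferential at the origin.

$(ii)$ Put $P=(p_1,\dots,p_m)$. Let $k_j$ be a kernel of $p_j$, and let $(b_1,\dots,b_m)$ be the value at $(Px,Py)$ of a kernel of $q$. With $b_j^\pm=\max(\pm b_j,0)$, the map
\[
k(x,y)=\sum_j\bigl(b_j^+k_j(x,y)-b_j^-k_j(y,x)\bigr)
\]
is regular and satisfies
\[
\ip{k(x,y)}{x}\le\sum_jb_jp_j(x)\le q(Px),\qquad
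\ip{k(x,y)}{y}\ge\sum_jb_jp_j(y)\ge q(Py).
\]
For the last assertion take $q(t_1,t_2)=\max(t_1,t_2)$.

$(iii)$ The function $t\mapsto h(z+te)$ increases with slope at least $1/2$. Let $\gamma(z)$ be its zero. Take a kernel of $\rho$ bounded by $\theta$, and let $w$ be its value at the pair $x=z+\gamma(z)e$, $y=z'+\gamma(z')e$. Since $h(x)=h(y)=0$,
\[
\ip wz+\gamma(z)(1+\ip we)\le0\le\ip w{z'}+\gamma(z')(1+\ip we).
\]
Hence the orthogonal projection of $w/(1+\ip we)$ onto $e^\perp$, as a function of $(z,z')$, is a kernel of $-\gamma$. It is bounded by $\theta/(1-\theta)\le2\theta$.
\end{proof}

Let $n\ge2$. A \emph{wall} is a function
\[
\tau(x)=\ip ex-\gamma(\pi x),
\]
where $\|e\|=1$, $\pi$ is the orthogonal projection onto $e^\perp$, and $\gamma\in\PP_K(e^\perp)$. Its \emph{slope} is $\Lip\gamma$. The map $\Pi x=\pi x+\gamma(\pi x)e=x-\tau(x)e$ projects $\R^n$ onto $\{\tau=0\}$. If the slope is at most $M$, then $\tau$ and $\Pi$ are $(1+M)$-Lipschitz. Every Lipschitz continuous $q$ satisfies
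\begin{equation}\label{proj}
|q(x)-q(\Pi x)|\le(\Lip q)\,|\tau(x)|.
\end{equation}
The \emph{trace} of $q$ on the wall is the function $z\mapsto q(z+\gamma(z)e)$ on $e^\perp$. By Proposition \ref{pCalc}$(ii)$, traces of members of $\PP_K(\R^n)$ belong to $\PP_K(e^\perp)$.

The \emph{cells} of a family of walls $\tau_1,\dots,\tau_m$, $m\ge1$, are the nonempty sets
\[
C_\sigma=\{x:\ \sigma_j\tau_j(x)>0\ \ \forall\,j\},\qquad\sigma\in\{-1,1\}^m.
\]
They are open, and the complement of their union is the nowhere dense set $Z=\bigcup_j\{\tau_j=0\}$. So their closures cover $\R^n$.

\begin{proposition}\label{pCells}
Let $n\ge2$, $p\in\PP_K(\R^n)$ and $0<\ep\le1$. There is a finite family of walls of slope at most $\ep$ such that on each cell $C_\sigma$ we have $p=\ell_\sigma+\rho_\sigma$, where $\ell_\sigma$ is linear, $\rho_\sigma\in\PP_K(\R^n)$ and $\|\rho_\sigma\|_K\le\ep$.
\end{proposition}

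\begin{proof}
Put $\theta=\ep/2$, $\eta=\ep/8$ and $\delta=\theta\eta/2$. Let $k$ be a kernel of $p$. Choose a finite partition $\{A_j\}$ and vectors $c_{jl}$ with $\|k-c_{jl}\|\le\delta$ on $A_j\times A_l$. Proposition \ref{pKer}$(ii)$ gives functions $g_{jl}$ with
\[
\|g_{jl}-\ip{c_{jl}}\cdot\|_K\le\delta,\qquad g_{jl}\le p\ \text{ on }A_j,\qquad g_{jl}\ge p\ \text{ on }A_l.
\]
Call a difference $g_{jl}-g_{j'l'}$ \emph{steep} if $\|c_{jl}-c_{j'l'}\|>\eta$. After division by this number, a steep difference has the form $\ip e\cdot+\rho$ with $\|e\|=1$ and $\|\rho\|_K<2\delta/\eta=\theta$. By Proposition \ref{pCalc}$(iii)$ it has everywhere the sign of a wall of slope at most $\ep$. Take all these walls, or one linear wall if no difference is steep. Every steep difference then has a constant nonzero sign on each cell.

Suppose that a cell $C$ contains points $x\in A_j$ and $y\in A_l$. The differences $u=g_{jl}-g_{jj}$ and $v=g_{jj}-g_{lj}$ satisfy
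\[
u(x)\le0,\qquad v(x)\le0,\qquad u(y)+v(y)=g_{jl}(y)-g_{lj}(y)\ge0.
\]
It follows that $g_{jl}-g_{lj}$ is not steep, and that $u$ and $v$ are not both steep. Hence
\[
\|c_{jl}-c_{lj}\|\le\eta,\qquad\|c_{jl}-c_{jj}\|\le2\eta.
\]
By symmetry $\|c_{lj}-c_{ll}\|\le2\eta$, and so $\|c_{jj}-c_{ll}\|\le5\eta$.

Fix $j_0$ such that $A_{j_0}$ meets $C$. We have shown that $\|k-c_{j_0j_0}\|\le\delta+7\eta\le\ep$ on $C\times C$. It remains to apply Proposition \ref{pKer}$(ii)$ with $A=B=C$.
\end{proof}

For $n\ge2$, let $\VV$ be the vector lattice generated by all functions $\varphi\circ\pi$, where $\pi$ is the orthogonal projection onto a hyperplane $e^\perp$ and $\varphi\in\PP_K(e^\perp)$. It contains all linear functions and all walls. By Proposition \ref{pCalc}, $\VV\subset\PP_K(\R^n)$. In the next estimate it is essential that the constant does not depend on the number of walls.

\begin{proposition}\label{pAppr}
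Let $p\in\PP_L(\R^n)$, $n\ge2$, and let $\tau_1,\dots,\tau_m$ be walls of slope at most $M$. Suppose that $p=\ell_\sigma+\rho_\sigma$ on each cell $C_\sigma$, where $\ell_\sigma$ is linear, $\rho_\sigma\in\PP_L(\R^n)$ and $\Lip\rho_\sigma\le\ep$. Suppose also that the traces of $p$ and of all $\rho_\sigma$ on these walls have compact saddle representations. Then there is $g\in\VV$ with $\Lip(p-g)\le(2M+3)\ep$.
\end{proposition}

\begin{proof}
For $q=p$ or $q=\rho_\sigma$ we use a finite version of McShane's extension formula \cite{McS}:
\[
\tilde q=\min_{1\le j\le m}\bigl(q\circ\Pi_j+(\Lip q)\,|\tau_j|\bigr).
\]
By the assumption on traces, $\tilde q\in\VV$. By \eqref{proj}, each term of the minimum is at least $q$, and the $j$th term equals $q$ on $\{\tau_j=0\}$. So $\tilde q=q$ on $Z$. Moreover, $\Lip\tilde q\le2(1+M)\Lip q$.

Define $r=\rho_\sigma-\tilde\rho_\sigma$ on $C_\sigma$ and $r=0$ on $Z$. Put $\kappa=(2M+3)\ep$. Each function $\rho_\sigma-\tilde\rho_\sigma$ is $\kappa$-Lipschitz on $\R^n$ and vanishes on $Z$. If $x$ and $y$ do not lie in a common cell, the segment $[x,y]$ contains a point $z\in Z$, and
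\[
|r(x)-r(y)|\le\kappa\|x-z\|+\kappa\|y-z\|=\kappa\|x-y\|.
\]
Hence $\Lip r\le\kappa$, and it suffices to show that $g=p-r$ belongs to $\VV$.

The function $f=g-\tilde p$ is Lipschitz continuous and vanishes on $Z$. By \eqref{proj}, $|f|\le(\Lip f)\min_j|\tau_j|$. On $C_\sigma$ it coincides with $f_\sigma=\ell_\sigma+\tilde\rho_\sigma-\tilde p\in\VV$. The function
\[
w_\sigma=(\Lip f)\max\bigl(0,\min_j\sigma_j\tau_j\bigr)\in\VV
\]
is at least $|f|$ on $C_\sigma$ and is zero elsewhere. Therefore
\[
f=\sum_\sigma\max\bigl(-w_\sigma,\min(f_\sigma,w_\sigma)\bigr)\in\VV,
\]
and so $g\in\VV$.
\end{proof}

\begin{theorem}\label{t2}
For $n\ge2$ and $p:\R^n\to\R$ the following statements are equivalent:
\begin{itemize}
\item[$(i)$] $p$ has a compact saddle representation;
\item[$(ii)$] $p$ belongs to the smallest closed vector sublattice of $\PP_L(\R^n)$ containing the linear functions;
\item[$(iii)$] $p\in\LL_{n-1}(\R^n)$.
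\end{itemize}
If they hold, then for every $r>\sqrt n\,\Lip p$ there is a continuous map $a:[0,1]^2\to\R^n$ with $\|a\|\le r$ such that
\[
p(x)=\min_{i\in[0,1]}\max_{s\in[0,1]}\ip{a(i,s)}{x}=\max_{s\in[0,1]}\min_{i\in[0,1]}\ip{a(i,s)}{x}\quad\forall\,x\in\R^n.
\]
\end{theorem}

\begin{proof}
We first prove by induction on $n\ge1$ that
\begin{equation}\label{norms}
\|p\|_K\le\sqrt n\,\Lip p\quad\forall\,p\in\PP_K(\R^n).
\end{equation}
A p.h.\ function on $\R$ is the maximum or the minimum of its two linear pieces, so \eqref{norms} holds for $n=1$.

Let $n\ge2$ and $L=\Lip p>0$. Take the walls given by Proposition \ref{pCells}. For every pair of cells we construct $g_{\sigma\sigma'}\in\PP_K(\R^n)$ such that
\begin{equation}\label{sep}
g_{\sigma\sigma'}\le p\ \text{ on }\overline{C_\sigma},\qquad g_{\sigma\sigma'}\ge p\ \text{ on }\overline{C_{\sigma'}}.
\end{equation}
Put $g_{\sigma\sigma}=\ell_\sigma+\rho_\sigma$. As $C_\sigma$ is open and nonempty, $\Lip\ell_\sigma\le L+\ep$. So $g_{\sigma\sigma}$ has a kernel bounded by $L+3\ep$.

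If $\sigma\ne\sigma'$, choose $j$ with $\sigma_j=-\sigma'_j$ and put
\[
g_{\sigma\sigma'}=p\circ\Pi_j+\sigma'_jL\tau_j.
\]
Then \eqref{sep} follows from \eqref{proj}. Write $\tau_j=\ip e\cdot-\gamma\circ\pi$. We have $g_{\sigma\sigma'}=\sigma'_jL\ip e\cdot+\varphi\circ\pi$, where
\[
\varphi(z)=p(z+\gamma(z)e)-\sigma'_jL\gamma(z).
\]
Here $\varphi\in\PP_K(e^\perp)$ and $\Lip\varphi\le(1+2\ep)L$. By the induction hypothesis $\varphi$ has a kernel $k$, with values in $e^\perp$, bounded by $\sqrt{n-1}\,(1+3\ep)L$. Then $\sigma'_jLe+k(\pi x,\pi y)$ is a kernel of $g_{\sigma\sigma'}$. Its two terms are orthogonal, so it is bounded by $\sqrt n\,(1+3\ep)L$.

Partition $\R^n$ into sets $D_\sigma$ with $C_\sigma\subset D_\sigma\subset\overline{C_\sigma}$, and use the kernel of $g_{\sigma\sigma'}$ on $D_\sigma\times D_{\sigma'}$. By \eqref{sep}, the result is a kernel of $p$. Letting $\ep\to0$, we get \eqref{norms}. Together with Proposition \ref{pKer}$(i)$, this proves the last assertion of the theorem.

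By \eqref{norms}, the norms $\|\cdot\|_K$ and $\Lip$ are equivalent on $\PP_K(\R^n)$. Proposition \ref{pCalc} now shows that $\PP_K(\R^n)$ is a closed vector sublattice of $\PP_L(\R^n)$ containing the linear functions. Hence $(ii)$ implies $(i)$. Every such sublattice contains all the spaces $\LL_m(\R^n)$, so $(iii)$ implies $(ii)$.

It remains to derive $(iii)$ from $(i)$, again by induction on $n$. By Propositions \ref{pCells} and \ref{pAppr}, $\PP_K(\R^n)$ lies in the closure of $\VV$. For $n=2$ the generators of $\VV$ are maxima or minima of two linear functions, so this closure lies in $\LL_1(\R^2)$. For $n\ge3$ the induction hypothesis gives $\PP_K(e^\perp)\subset\LL_{n-2}(e^\perp)$. Composition with a linear map commutes with the lattice operations and is continuous in the Lipschitz norm. So the generators of $\VV$ belong to $\LL_{n-2}(\R^n)$, and the closure of $\VV$ lies in $\LL_{n-1}(\R^n)$.
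\end{proof}

The index $n-1$ in Theorem \ref{t2} cannot be lowered in any dimension.

\begin{theorem}\label{t3}
For every $n\ge2$ there is a function which has a compact saddle representation and does not belong to $\LL_{n-2}(\R^n)$.
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis, with indices read modulo $n$. Choose unit vectors $v_1,v_2,\dots$ so that any $n$ of them are linearly independent and each set $\{v_i:i\equiv j\pmod n\}$ is dense in the unit sphere. Put $\theta=1/(6\sqrt{n+1})$ and
\[
\Phi(x)=x+\theta\sum_{i=1}^\infty2^{-i}|\ip{v_i}x|\,e_i=x+\sum_{j=1}^nR_j(x)e_j.
\]
The functions $R_j$ are sublinear. We show that all components of $\Phi^{-1}$ belong to $\PP_K(\R^n)$, and that at least one of them is not in $\LL_{n-2}(\R^n)$.

For $0\le j\le n$ let $\Phi_j(x)=x+\sum_{l\le j}R_l(x)e_l$. This map differs from the identity by a $\theta$-Lipschitz map, so it has a $2$-Lipschitz inverse $\Psi_j$ on $\R^n$. Suppose that the components of $\Psi_{j-1}$ belong to $\PP_K(\R^n)$, as they do for $j=1$. Then $\rho(y,t)=R_j(\Psi_{j-1}(y+te_j))$ belongs to $\PP_K(\R^{n+1})$, and \eqref{norms} gives
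\[
\|\rho\|_K\le2\sqrt2\,\theta\sqrt{n+1}<1/2.
\]
By Proposition \ref{pCalc}$(iii)$, the equation $t+\rho(y,t)=0$ has a solution $t=\gamma(y)$ with $\gamma\in\PP_K(\R^n)$. Substitution shows that $\Psi_j(y)=\Psi_{j-1}(y+\gamma(y)e_j)$. By induction, the components of $\Phi^{-1}=\Psi_n$ belong to $\PP_K(\R^n)$.

For $f\in\PP_L(\R^n)$ let $D(f)$ be the set of points of strict differentiability. Thus $y\in D(f)$ if, for some vector $\nabla f(y)$, the Lipschitz constant of $f-\ip{\nabla f(y)}\cdot$ on a ball centered at $y$ tends to zero with the radius. We use three consequences of this definition.
\begin{itemize}
\item[(a)] $D(f)$ is a $G_\delta$ set, and $\nabla f$ is continuous on it.
\item[(b)] If $f_m\to f$ in $\PP_L(\R^n)$, then $\bigcap_mD(f_m)\subset D(f)$.
\item[(c)] Let $f$ be a finite min-max combination of functions $g_l$ that are strictly differentiable at $y$. If those $g_l$ with equal values at $y$ have equal gradients there, then $y\in D(f)$.
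\end{itemize}
For (c), note that near $y$ the function $f$ is a min-max combination of only those $g_l$ with $g_l(y)=f(y)$.

An \emph{$r$-flat}, $1\le r\le n$, will mean an intersection of $n-r$ distinct hyperplanes $v_i^\perp$; the only $n$-flat is $\R^n$. A point of a flat is \emph{generic} if it lies on none of the other hyperplanes $v_i^\perp$. By linear independence, generic points are residual in the flat. Let $E$ be a flat of dimension at least two, and let $E_i=E\cap v_i^\perp$, where $i$ is not among the indices defining $E$. At a generic point $x'$ of $E_i$, termwise computation of the directional derivatives gives
\begin{equation}\label{jump}
\Phi'(x';w)+\Phi'(x';-w)=2^{1-i}\theta\,|\ip{v_i}w|\,e_i\quad\forall\,w\in E.
\end{equation}
The right-hand side is nonzero for some $w\in E$. Also, for every $j$, the union of the flats $E_i$ with $i\equiv j\pmod n$ is dense in $E$. Indeed, given $x\in E$, take a unit vector $v\in E$ orthogonal to $x$, and let $v_i\to v$ along such indices. Then the points $x-\ip{v_i}x\,v/\ip{v_i}v\in E_i$ tend to $x$.

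We claim that for $1\le r\le n-1$, every $r$-flat $E$ and every $f\in\LL_{r-1}(\R^n)$,
\begin{equation}\label{claim}
\{x\in E:\ \Phi(x)\in D(f)\}\ \text{ is residual in }E.
\end{equation}
For $r=1$ the function $f$ is linear and there is nothing to prove. Assume the claim for some $r\le n-2$. Let $E$ be an $(r+1)$-flat and let $g\in\LL_{r-1}(\R^n)$. Applying the claim to the flats $E_i$, we see that $\{x\in E:\Phi(x)\in D(g)\}$ is dense in $E$. By (a), it is residual.

Let $x$ be a point of this set, and suppose that $g\circ\Phi$ vanishes on a neighborhood of $x$ in $E$. For each $j$, the point $x$ is a limit of generic points $x'$ of flats $E_i$ with $i\equiv j\pmod n$ and $\Phi(x')\in D(g)$. For $x'$ close to $x$, the chain rule gives $\ip{\nabla g(\Phi(x'))}{\Phi'(x';w)}=0$ for all $w\in E$. By \eqref{jump}, $\ip{\nabla g(\Phi(x'))}{e_j}=0$. Since $j$ is arbitrary, (a) yields $\nabla g(\Phi(x))=0$.

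The boundary in $E$ of the closed set $\{x\in E:g(\Phi(x))=0\}$ is nowhere dense in $E$. Thus, for a residual set of $x\in E$, the function $g$ is strictly differentiable at $\Phi(x)$, and its gradient there is zero if its value is zero. Apply this to finitely many functions from $\LL_{r-1}(\R^n)$ and to their differences. By (c), \eqref{claim} holds on $E$ for their min-max combinations. By (b), it holds for all $f\in\LL_r(\R^n)$. The claim is proved.

Suppose that all components of $\Phi^{-1}$ belong to $\LL_{n-2}(\R^n)$. By the claim with $r=n-1$, there is a generic point $x$ of $v_1^\perp$ such that $\Phi^{-1}$ has a derivative $A$ at $\Phi(x)$. Then $A\Phi'(x;w)=w$ for all $w\in\R^n$. Hence $A$ is invertible and $\Phi'(x;\cdot)=A^{-1}$ is linear. This contradicts \eqref{jump} with $E=\R^n$ and $i=1$.
\end{proof}

Theorem \ref{t2} allows us to obtain exact compact representations by approximation. For the next application we need the decomposition into L-regular cells due to Kurdyka \cite{Ku}; see also Kurdyka and Parusi\'nski \cite[Section 1]{KP}.

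\begin{proposition}[\cite{Ku,KP}]\label{pL}
There is a constant $M\ge1$, depending only on $n$, with the following property. Every bounded open semialgebraic set $U\subset\R^n$ contains finitely many open semialgebraic sets $W$, whose union is dense in $U$, such that for each of them:
\begin{itemize}
\item[$(i)$] any $x,y\in W$ are joined in $W$ by a path of length at most $M\|x-y\|$;
\item[$(ii)$] in suitable orthonormal coordinates,
\[
W=\{x:\ \alpha_l(x_1,\dots,x_{l-1})<x_l<\beta_l(x_1,\dots,x_{l-1}),\ \ l=1,\dots,n\},
\]
where $\alpha_l,\beta_l$ are semialgebraic $M$-Lipschitz functions on $\R^{l-1}$.
\end{itemize}
\end{proposition}

In the cited papers $\alpha_l$ and $\beta_l$ are defined on a projection of $W$. We have extended them to $\R^{l-1}$ by McShane's formula $x\mapsto\inf_y(\alpha(y)+M\|x-y\|)$, which preserves semialgebraicity and the Lipschitz bound.

\begin{theorem}\label{t4}
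A semialgebraic function $p:\R^n\to\R$ has a compact saddle representation if and only if it is p.h.\ and Lipschitz continuous.
\end{theorem}

\begin{proof}
Necessity is clear. We prove sufficiency by induction on $n$, the case $n=1$ being trivial. Let $n\ge2$ and $\ep>0$.

The function $p$ is continuously differentiable on a dense open semialgebraic set, and its gradient is bounded. Split the range of the gradient into finitely many small semialgebraic pieces, and apply Proposition \ref{pL} to the interiors of their preimages in the open unit ball $B$. We obtain finitely many sets $W$, with union dense in $B$, on each of which $\nabla p$ is within $\ep/M$ of a constant vector. By property $(i)$ and McShane's formula,
\[
p=\ell_W+\rho_W\quad\text{on }W,
\]
where $\ell_W$ is linear and $\rho_W$ is semialgebraic and $\ep$-Lipschitz on $\R^n$. Let $h_1,\dots,h_m$ be all the functions $x_l-\alpha_l$ and $x_l-\beta_l$ occurring in $(ii)$ for these sets.

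For a semialgebraic Lipschitz continuous function $h$, the directional derivative $h^\circ(x)=h'(0;x)$ exists, because a bounded semialgebraic function of one variable has one-sided limits. It is semialgebraic and p.h., and $\Lip h^\circ\le\Lip h$. By the induction hypothesis, the functions $\tau_j=h_j^\circ$ are walls of slope at most $M$.

Let $C_\sigma$ be a cell of these walls. Put $s_j=\operatorname{sign}h_j(0)$ if $h_j(0)\ne0$, and $s_j=\sigma_j$ otherwise. For each $x\in C_\sigma$ and all small $t>0$, the point $tx$ lies in the open set
\[
O=\{y\in B:\ s_jh_j(y)>0\ \ \forall\,j\}.
\]
Being nonempty and open, $O$ meets one of the sets $W$. Membership in $W$ is determined by the signs of the $h_j$, so $O\subset W$. Thus $tp(x)=t\ell_W(x)+\rho_W(tx)$ for small $t>0$. It follows that $\rho_W(0)=0$ and $p=\ell_W+\rho_W^\circ$ on $C_\sigma$.

The traces of $p$ and $\rho_W^\circ$ on the walls are semialgebraic Lipschitz continuous p.h.\ functions of $n-1$ variables. By the induction hypothesis they have compact saddle representations. Proposition \ref{pAppr} shows that $p$ is within $(2M+3)\ep$ of $\VV\subset\PP_K(\R^n)$. The constant $M$ does not depend on $\ep$, and $\PP_K(\R^n)$ is closed by Theorem \ref{t2}. Hence $p\in\PP_K(\R^n)$.
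\end{proof}

In the plane, Theorem \ref{t2} becomes a condition on one derivative. Recall that a function of one variable is \emph{regulated} if it has finite one-sided limits at every point. On a compact interval, the regulated functions are the uniform limits of step functions.

\begin{theorem}\label{t5}
A p.h.\ function $p:\R^2\to\R$ has a compact saddle representation if and only if $h(t)=p(\cos t,\sin t)$ is an indefinite integral of a regulated function.
\end{theorem}

\begin{proof}
Under either condition $p$ is Lipschitz continuous. For almost every $t$ its gradient on the ray with angle $t$ is
\[
G(t)=h(t)(\cos t,\sin t)+h'(t)(-\sin t,\cos t).
\]
If $p\in\PP_K(\R^2)=\LL_1(\R^2)$, then $G$ is a limit in $L^\infty(0,2\pi)$ of step functions. So $G$, and hence $h'$, agrees almost everywhere with a regulated function.

Conversely, let $G$ be regulated and let $\ep>0$. Split the plane into finitely many sectors of angle at most $\pi/2$, inside each of which $G$ is within $\ep$ of a constant vector $c$. On such a sector $q=p-\ip c\cdot$ is $\ep$-Lipschitz. Let $u,v$ be the unit vectors of its boundary rays, and let $\ip b\cdot$ agree with $q$ at $u$ and $v$. Then
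\[
|\ip b{u-v}|\le\ep\|u-v\|,\qquad|\ip b{u+v}|\le2\ep\le\sqrt2\,\ep\|u+v\|.
\]
As $u-v$ and $u+v$ are orthogonal, $\|b\|\le\sqrt3\,\ep$. So the piecewise linear function which interpolates $p$ on the boundary rays is within $3\ep$ of $p$ in the Lipschitz norm. Thus $p\in\LL_1(\R^2)=\PP_K(\R^2)$.
\end{proof}

\begin{remark}
For $n\ge2$ both inclusions $\PP_{DC}(\R^n)\subset\PP_K(\R^n)\subset\PP_L(\R^n)$ are strict. These classes are preserved by composition with linear maps, so it suffices to take $n=2$. For a difference sublinear function $h'$ has bounded variation, whereas Theorem \ref{t5} admits every continuously differentiable $2\pi$-periodic $h$. The function $p(x)=x_2\sin\ln(|x_2|/\|x\|)$, with $p(x_1,0)=0$, is p.h.\ and Lipschitz continuous, but $h'$ has no one-sided limit at $0$.
\end{remark}

\section{Conclusions}

One linear-fractional family, restricted to convex subsets of $\R^{n+1}$, gives saddle representations of all continuous p.h.\ functions on $\R^n$. A continuous family with compact index sets exists precisely for the functions in the smallest vector lattice that contains the linear functions and is closed in the Lipschitz norm. For $n\ge2$ this lattice is generated in exactly $n-1$ rounds, and it includes all semialgebraic Lipschitz continuous p.h.\ functions. We have not determined whether the factor $\sqrt n$ in Theorem \ref{t2} can be replaced by $1$, or whether the representing family in Theorem \ref{t4} can itself be chosen semialgebraic.

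\end{document}
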